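\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,mathptmx,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\aeq}{\approx_{\downarrow}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\pair}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\adj}{adj}
\newcommand{\head}[1]{\medskip\noindent\underline{\textbf{#1}}:}

\title{Asymmetric Unification versus Disunification:\\ Short Proofs of the Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ravishankar, Gero and Narendran showed that, for inputs with free constants, either one of
asymmetric unification and disunification can be in P while the other is NP-hard. They also showed
that reversing the rewrite rules can take asymmetric unification from NP-complete to P. We give a
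shorter proof for the same theories. One bit stored at each node of a term turns the tractable
asymmetric problems into syntactic unification problems of linear size. This replaces the
inference systems and the clause solving of the original proof.
\end{abstract}

\section{Introduction and Motivation}

Asymmetric unification~\cite{EEK} and disunification~\cite{BS,BB} each add a negative condition to
equational unification. The first forbids certain terms to be reducible, and the second forbids
certain terms to be equal. The following theorem shows that, unless $\mathrm{P}=\mathrm{NP}$,
neither problem reduces in polynomial time to the other for every theory. The systems
$R_1,\dots,R_5$ are recalled in Sections~\ref{s:r1}--\ref{s:order}.

\begin{theorem}[Ravishankar, Gero and Narendran~\cite{RGN}]\label{main}
Let the input terms be built from the symbols of the theory, variables and free constants.
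\begin{enumerate}[(i)]
\item Modulo $R_1$, asymmetric unification is in P and disunification is NP-complete.
\item Modulo $R_2,AC$ (exclusive or), disunification is in P and asymmetric unification is NP-hard.
\item Modulo $R_3,AC$ (exclusive or with a homomorphism), ground disunification is in P and
asymmetric unification is NP-hard.
\item For the two orientations $R_4$ and $R_5$ of a single theory, asymmetric unification is
NP-complete modulo $R_4$ and in P modulo $R_5$.
\end{enumerate}
\end{theorem}

The incomparability consists of (i) and (ii), and its laborious part is the algorithm in~(i).
In~\cite{RGN} this has five transformation rules and five failure rules, applied with priorities.
It needs four lemmas, a termination argument, and a final stage that solves clausal constraints by
unit resolution. A similar system is set up for $R_5$. Here we translate each equation once, by a
fixed table, into at most two syntactic equations. Correctness follows by encoding and decoding
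solutions (Lemma~\ref{code}).

There are two further savings. A degree bound from Cramer's rule removes the Smith normal form
computation from~(iii). Both NP upper bounds come from one direct argument, with no appeal to
saturation by paramodulation.

The theories are those of~\cite{RGN}. So are the use of Gaussian elimination in~(ii) and, up to
small changes, the hardness reductions, which were already short. Storing sort information inside
terms so that syntactic unification enforces it is a known device~\cite{Mellish,Pulman}; our step
is to let the stored bit also carry out the rewriting. The view of exclusive or with a homomorphism
as linear algebra is taken from~\cite{GNW}, and the degree bound is the one-variable case of
Hermann's method~\cite{Hermann}. Treating disequations one at a time is also
classical~\cite{BB,LMM}. The decidability of asymmetric unification with a
homomorphism~\cite{RGN,LMMNR} is a separate result, which we neither use nor reprove.

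\section{Notation and Preliminaries: Normal Forms, Syntactic Unification}

We follow the terminology of~\cite{BN}. An \emph{atom} is a variable or a constant. We write $=$
for identity of terms, $\approx$ for equality modulo the theory, and $t\nf$ for the normal form
of~$t$. A substitution is \emph{normalized} if its values are irreducible.

The systems $R_1$, $R_4$ and $R_5$ are ground and have irreducible right-hand sides. Each is
convergent: its left-hand sides do not overlap, and every step removes an occurrence of their
common root symbol.

Besides elementary linear algebra, we use these standard facts.

\head{Syntactic unification} Solvability of a finite set of equations $s\doteq t$ between
uninterpreted terms is decidable in linear time. If the set is solvable, a most general unifier
(mgu) can be computed as a directed acyclic graph (dag) within the same bound~\cite{PW}.

\head{Hard problems} Graph 3-colorability is NP-complete~\cite{GJ}. So is monotone
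NAE-3SAT~\cite{Schaefer}: given triples of variables, decide whether the variables can be assigned
values in $\{a,b\}$ so that no triple has three equal values.

\section{Asymmetric Unification}

\begin{defn}
Let $R$ be a convergent rewrite system, possibly modulo $AC$. A substitution $\sigma$ solves the
symmetric equation $s\approx t$ if $\sigma(s)\approx\sigma(t)$. It solves the asymmetric equation
$s\aeq t$ if, in addition, $\sigma(t)$ is irreducible. Asymmetric unification asks whether a finite
set of such equations has a common solution.
\end{defn}

Our algorithms allow both kinds of equation, and our hardness proofs for this problem use only
asymmetric ones. Normalizing the values of a solution gives a solution, because the variables
of an asymmetric right-hand side already have irreducible values.

\head{Standard form} For the systems without $AC$ we flatten the input as usual. Name each
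occurrence of a non-variable subterm by a new variable, and let each variable be its own name. If
$k(s_1,\dots,s_n)$, $n\ge0$, has the name $x$ and its arguments have the names $y_1,\dots,y_n$, write
\[ x\approx k(y_1,\dots,y_n). \]
Make this equation asymmetric if the occurrence lies in the right-hand side of an asymmetric
equation. Finally, replace each original equation by the symmetric equation between the names of
its sides.

This takes linear time and preserves solvability. A normalized solution $\sigma$ of the old problem
extends to the new one by giving the name of $s$ the value $\sigma(s)\nf$. Conversely, for a
normalized solution $\sigma$ of the new problem, induction on $s$ shows that the name of $s$ has the
value $\sigma(s)\nf$, and that this is $\sigma(s)$ itself inside asymmetric right-hand sides.

\section{Disunification}

\begin{defn}
Disunification asks, for a finite set of equations $s\approx t$ and disequations
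$s'\not\approx t'$, whether some substitution $\sigma$ solves all the equations and has
$\sigma(s')\not\approx\sigma(t')$ for all the disequations. In ground disunification the values of
$\sigma$ must be ground terms over the symbols of the theory and of the input.
\end{defn}

The standard form applies here too, with each disequation replaced by the disequation between the
names of its sides.

\section{A theory with asymmetric unification in P and NP-complete disunification}\label{s:r1}

The system $R_1$ is
\[ h(a)\to f(a,c),\qquad h(b)\to f(b,c). \]

\subsection{Asymmetric unification}

For irreducible $t$, put $\varphi(t)=1$ if $t\in\{a,b\}$ and $\varphi(t)=0$ otherwise. This bit
determines whether $h(t)\nf$ is $f(t,c)$ or $h(t)$. We give those two terms codes of the same
shape, differing in just one bit. Using new symbols $\pair{\cdot}{\cdot}$, $F$, $0$ and $1$, define
for irreducible terms
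\begin{align*}
\enc(d)&=\pair{\varphi(d)}{d}\qquad\text{for an atom $d$},\\
\enc(f(s,t))&=\pair{0}{F(1,\enc(s),\enc(t))},\\
\enc(h(t))&=\pair{0}{F(0,\enc(t),\enc(c))}.
\end{align*}
Then for every irreducible $t$, whether or not $h(t)$ is reducible,
\begin{equation}\label{key}
\enc(t)=\pair{\varphi(t)}{\dots}\qquad\text{and}\qquad
\enc(h(t)\nf)=\pair{0}{F(\varphi(t),\enc(t),\enc(c))}.
\end{equation}
So rewriting amounts to copying a bit, and a shared variable can do that. Given a problem $S$ in
standard form, obtain the syntactic problem $S^*$ from the following table. Here $d$ is a constant,
and $u,v$ are new variables for each equation.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l}
\text{equation of } S & \text{equations of } S^*\\ \hline
x\approx y & x\doteq y\\
x\approx d\ \text{ or }\ x\aeq d & x\doteq\enc(d)\\
x\approx f(y,z)\ \text{ or }\ x\aeq f(y,z) & x\doteq\pair{0}{F(1,y,z)}\\
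x\approx h(y) & x\doteq\pair{0}{F(u,y,\enc(c))},\quad y\doteq\pair{u}{v}\\
x\aeq h(y) & x\doteq\pair{0}{F(0,y,\enc(c))},\quad y\doteq\pair{0}{v}
\end{array}
\]

\begin{lemma}\label{code}
$S$ has an asymmetric unifier modulo $R_1$ if and only if $S^*$ has a syntactic unifier.
\end{lemma}

\begin{proof}
Let $\sigma$ be a normalized solution of $S$. Give each variable $x$ of $S$ the value
$\enc(\sigma(x))$, and give $u,v$ the two components of the corresponding $\enc(\sigma(y))$. The
first three rows hold by the definition of $\enc$. The last two hold by~\eqref{key}, since
$\varphi(\sigma(y))=0$ when $h(\sigma(y))$ is irreducible.

For the converse, decode \emph{every} term to an irreducible term, using the first line that applies:
\begin{align*}
\dec(\enc(d))&=d\qquad\text{for an atom $d$},\\
\dec\pair{1}{p}&=a,\\
\dec\pair{0}{F(1,p,q)}&=f(\dec p,\dec q),\\
\dec\pair{0}{F(e,p,q)}&=h(\dec p)\nf,\\
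\dec p&=c.
\end{align*}
The third and fourth lines never give a constant. Hence
\begin{equation}\label{flag}
\dec p\in\{a,b\}\quad\Longleftrightarrow\quad p\text{ has the form }\pair{1}{\dots}.
\end{equation}
Let $\theta$ unify $S^*$, and put $\sigma(x)=\dec\theta(x)$. The equations of $S$ in the first three
rows hold by the definition of $\dec$, and their right-hand sides are irreducible under $\sigma$.

In the fourth row, if $\theta(u)=1$ then $\sigma(y)\in\{a,b\}$ by~\eqref{flag}, and so
$\sigma(x)=f(\sigma(y),c)\approx h(\sigma(y))$. If $\theta(u)\ne1$ then
$\sigma(x)=h(\sigma(y))\nf$ directly. In the fifth row we again have $\sigma(x)=h(\sigma(y))\nf$.
There \eqref{flag} gives $\sigma(y)\notin\{a,b\}$, so $h(\sigma(y))$ is irreducible.
\end{proof}

Since $S^*$ is built in linear time, asymmetric unification modulo $R_1$ is in P.

\head{Example} For $\{x\approx h(y),\ x\approx f(y,z)\}$, unification gives $u=1$,
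$y=\pair{1}{v}$ and $z=\enc(c)$. This decodes to $\{x\mapsto f(a,c),\,y\mapsto a,\,z\mapsto c\}$. If
the first equation is made asymmetric, then $F(0,\dots)$ clashes with $F(1,\dots)$ and there is no
solution.

\subsection{Disunification}

Given an instance of monotone NAE-3SAT, take
\[ h(x)\approx f(x,c)\ \text{ for each variable $x$},\qquad
   f(x,y)\not\approx f(y,z)\ \text{ for each triple $(x,y,z)$}. \]
For irreducible $t\notin\{a,b\}$, the terms $h(t)$ and $f(t,c)$ are distinct normal forms. So the
equations say exactly that each variable is $a$ or $b$. The disequations then say that no triple has
three equal values. This proves NP-hardness. Membership in NP is Lemma~\ref{np} in the appendix, and
Theorem~\ref{main}(i) follows.

\head{Remark} If one wants only \emph{some} theory as in~(i), even the coding can be avoided. Take
$h(a)\to a$, $h(b)\to b$, $h(c)\to c$. The equations $h(x_i)\approx x_i$ for vertices and the
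disequations $x_i\not\approx x_j$ for edges express 3-colorability, and Lemma~\ref{np} applies. For
asymmetric unification, split the standard form into components connected by shared variables. If
an irreducible $t$ or the term $h(t)\nf$ lies in $\{a,b,c\}$, the two are equal. So a normalized
solution of a component either gives all its variables the same value in $\{a,b,c\}$, or avoids
these values and is a syntactic unifier. It suffices to try the three constant substitutions, and
then to test, as in Lemma~\ref{np}, whether the mgu exists and is normalized.

\section{A theory with disunification in P and NP-hard asymmetric unification}\label{s:xor}

The theory ACUN of exclusive or is given by the system $R_2$,
\[ x+x\to0,\qquad x+0\to x,\qquad x+(y+x)\to y, \]
modulo associativity and commutativity ($AC$) of $+$. In this section and the next, $0$ is not
counted as an atom. Terms modulo ACUN form the $\mathbb{Z}_2$-vector space with the atoms as a
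basis. Substitutions act as linear maps that fix the constants.

\subsection{Disunification}

Adding the two sides, write the problem as $s_i\approx0$ ($i\le m$) and $t_j\not\approx0$
($j\le m'$). Let $V$ be the span of its atoms, $C$ the span of its constants, and $W$ the span of
the $s_i$. We claim that it is solvable if and only if
\[ W\cap C=\{0\}\qquad\text{and}\qquad t_j\notin W\ \text{ for every } j. \]
A solution vanishes on $W$ and fixes $C$, so the conditions are necessary. If they hold, write
$V=W\oplus U$ with $C\subseteq U$. The projection onto $U$ along $W$ fixes the constants, so it is a
substitution. Its kernel is exactly $W$, so it is a solution. Gaussian elimination tests both
conditions in polynomial time.

\subsection{Asymmetric unification}\label{s:color}

We use the reduction of~\cite{RGN}. For each edge $e=\{i,j\}$ of a graph, take
\[ a+b+c\ \aeq\ x_i+x_j+z_e, \]
where $a,b,c$ are free constants. An irreducible term is $0$ or a sum of distinct atoms. So this
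equation holds exactly when the instantiated right-hand side has the three summands $a,b,c$ and no
others. That is, $x_i,x_j,z_e$ must receive $a,b,c$ in some order. Since $z_e$ occurs nowhere else,
the system is solvable if and only if the graph is 3-colorable. This proves Theorem~\ref{main}(ii).

\section{A theory with ground disunification in P and NP-hard asymmetric unification}

The system $R_3$, again taken modulo $AC$, is $R_2$ together with
\[ h(x+y)\to h(x)+h(y),\qquad h(0)\to0. \]
Terms now form the free module on the atoms over the polynomial ring $K=\mathbb{Z}_2[h]$.

\subsection{Ground disunification}

With $n$ variables and $k$ free constants, a ground substitution is a matrix $X\in K^{n\times k}$.
The equations take the form $AX=B$. Each disequation takes the form $\alpha X\ne\beta$ for row
vectors $\alpha,\beta$. All the given entries have degree at most the input size~$\delta$.

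\begin{lemma}\label{degree}
Suppose that $AX=B$ is solvable.
\begin{enumerate}[(a)]
\item If each disequation holds for some solution of $AX=B$, then all hold for a single solution.
\item Some solution has degree at most $n\delta$. If a disequation holds for some solution, then it
holds for one of degree at most $n\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $X$ and $X'$ are solutions, so is $X+\lambda(X'-X)$ for every $\lambda\in K$. A disequation
that holds at $X$ or at $X'$ fails for at most one $\lambda$, since $K$ is a domain. As $K$ is
infinite, some $\lambda$ keeps all such disequations. Now use induction on the number of
disequations.

(b) Drop equations that are redundant over the fraction field, and reorder the variables. Then
$A=(P\mid Q)$, where $P$ is square of order $r\le n$ and $\Delta=\det P\ne0$ (with $\Delta=1$ if
$r=0$). The columns of
\[ N=\begin{pmatrix}-\adj(P)\,Q\\ \Delta I\end{pmatrix} \]
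have degree at most $r\delta$ and span the kernel of $A$ over the fraction field. By subtracting
$K$-multiples of them from the columns of a solution, we can reduce its last $n-r$ rows modulo
$\Delta$. This gives a solution $X_0=\binom{Y}{Z}$ with $\deg Z<\deg\Delta\le r\delta$. From
$\Delta Y=\adj(P)(B-QZ)$ we also get $\deg Y\le r\delta$.

Suppose $\alpha X_0=\beta$ but $\alpha X\ne\beta$ for another solution $X$. Then $\alpha$ does not
vanish on the kernel of $A$, so $\alpha w\ne0$ for some column $w$ of $N$. Add $w$ to the first
column of $X_0$.
\end{proof}

By the lemma it suffices to test $AX=B$ alone and with each single disequation, for $X$ of degree at
most $n\delta$. Take the $nk(n\delta+1)$ coefficients of $X$ as unknowns over $\mathbb{Z}_2$. Then
$AX=B$ is a linear system of polynomial size. A disequation says that one of the polynomially many
coefficients of $\alpha X-\beta$ equals~$1$, and we try each by Gaussian elimination.

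\subsection{Asymmetric unification}

An irreducible term is now $0$ or a sum of distinct terms $h^i(d)$, with $d$ an atom and $i\ge0$.
These terms are linearly independent over $\mathbb{Z}_2$. So the argument of
Section~\ref{s:color} applies unchanged, for ground solutions as well as arbitrary ones. This proves
Theorem~\ref{main}(iii).

\section{A theory in which the orientation of the rules matters}\label{s:order}

Consider the two systems
\begin{align*}
R_4:&\quad f(a,a,a)\to g(a),\qquad f(b,b,b)\to g(b),\\
R_5:&\quad g(a)\to f(a,a,a),\qquad g(b)\to f(b,b,b).
\end{align*}
They orient the same identities by the lexicographic path orderings with $f>g>a>b$ and
$g>f>a>b$, respectively.

Modulo $R_4$, encode monotone NAE-3SAT by
\[ f(x,x,x)\aeq g(x)\ \text{ for each variable $x$},\qquad
   f(x,y,z)\aeq f(x,y,z)\ \text{ for each triple $(x,y,z)$}. \]
As in Section~\ref{s:r1}, the first equations say that each variable is $a$ or $b$. The others say
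that $f(x,y,z)$ is irreducible, that is, that the three values are not all equal. With
Lemma~\ref{np}, the problem is NP-complete.

Modulo $R_5$, use the construction of Section~\ref{s:r1} with $g$ in place of $h$ and one more
argument for~$F$:
\begin{align*}
\enc(f(t_1,t_2,t_3))&=\pair{0}{F(1,\enc(t_1),\enc(t_2),\enc(t_3))},\\
\enc(g(t))&=\pair{0}{F(0,\enc(t),\enc(t),\enc(t))}.
\end{align*}
In the table, the row for $f(y_1,y_2,y_3)$ uses $F(1,y_1,y_2,y_3)$, and the two rows for $g(y)$ use
$F(u,y,y,y)$ and $F(0,y,y,y)$. Decode $\pair{0}{F(e,p_1,p_2,p_3)}$ as
$f(\dec p_1,\dec p_2,\dec p_3)$ if $e=1$, and as $g(\dec p_1)\nf$ otherwise. The default value $c$
is any free constant. The proof of Lemma~\ref{code} is then the same, with the case $\theta(u)=1$
reading $\sigma(x)=f(\sigma(y),\sigma(y),\sigma(y))\approx g(\sigma(y))$. So the problem is in P,
which proves Theorem~\ref{main}(iv).

\appendix
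\section{Membership in NP}

The following argument is basic narrowing~\cite{Hullot}, specialized to ground rules.

\begin{lemma}\label{np}
Let $R$ be a finite, ground, convergent system with irreducible right-hand sides. Then asymmetric
unification and disunification modulo $R$ are in NP.
\end{lemma}

\begin{proof}
Put the problem in standard form. Under a normalized substitution, the term
$t=k(y_1,\dots,y_n)$ is either irreducible or the left-hand side of a rule. So such a substitution
solves $x\approx t$ if and only if it unifies
\[ \{x\doteq t\}\qquad\text{or}\qquad\{t\doteq l,\ x\doteq r\}\ \text{ for some rule } l\to r. \]
It solves $x\aeq t$ if and only if it unifies $x\doteq t$, and it solves $x\approx y$ if and only if
it unifies $x\doteq y$.

Guess an alternative for each equation, and compute an mgu $\theta$ of the resulting syntactic
problem. Accept if $\theta$ exists, is normalized, and has $\theta(x)\ne\theta(y)$ for every
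disequation $x\not\approx y$. These tests compare subterms of a dag with one another and with the
fixed left-hand sides, so they take polynomial time. An accepted $\theta$ is a solution.

Conversely, a normalized solution $\sigma$ is an instance of $\theta$ for some guess. A redex in
$\theta(x)$, or an equality $\theta(x)=\theta(y)$, would persist in $\sigma$. Hence this $\theta$ is
accepted.
\end{proof}

\end{document}
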